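# Near Collisions from Arbitrarily Small Perturbations in Long Optimal Velocity Follow-the-Leader Platoons with Small Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest gap that an arbitrarily small perturbation of uniform flow can produce in an arbitrarily long optimal velocity follow-the-leader platoon. The leader has constant speed, the velocity function is the usual hyperbolic tangent with top speed $V_\infty$, and the two gains are $\alpha$ and $\beta$. In the limit $\alpha\to0$ followed by $\beta\to0$, this gap is $(1+o(1))\beta/V_\infty$, which matches the known lower bound for large disturbances. The reason is a controllability property. Given a smooth positive gap profile, if $\beta$ and then $\alpha$ are small enough, arbitrarily small perturbations produce that profile up to an error $O(\alpha)$. For fixed $\alpha\le1/3$ and an equilibrium gap near the inflection point, we show that the smallest gap has exact order $\beta$ as $\beta\to0$.

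## I. Introduction and Related Works

A car-following law intended for automated vehicles needs a guarantee on the distance between them, and the guarantee should hold for platoons of any length.

The Optimal Velocity Follow-the-Leader (OVFL) model combines the follow-the-leader term of [2], with gain $\beta$, and the Optimal Velocity (OV) term of [3], with gain $\alpha$. The first term is singular at zero gap, and this prevents collision. Absence of collision is proved in [4] for two vehicles with noise, and in [5] for any number of vehicles. Nick Zinat Matin and Delle Monache [1] analyze the boundary layer near collision for three vehicles and sufficiently large gains. Their barrier bounds the gap from below by a quantity of the form $(1/\delta+\Delta/\beta)^{-1}$. Here $\delta$ is the width of the layer and $\Delta$ is the closing speed on entering it.

The strongest bound we know of is due to Cao, Gong and Keimer [6, Corollary 3.7 and Remark 3.8]. It is uniform in time and in the number of vehicles. For initial gaps at least $h_0$, leader speed at least $v_{\min}$, and suitable initial speeds, it reads
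$$\min\Big\{\frac{A+\sqrt{A^2+4\alpha\beta}}{2\alpha},\ V^{-1}(v_{\min})\Big\},\qquad A=\alpha h_0-V_\infty-\frac{\beta}{h_0},$$
where $V$ is the optimal velocity function. As $\alpha\to0$, the first entry tends to $(1/h_0+V_\infty/\beta)^{-1}$. For small $\beta$ this is about $\beta/V_\infty$, the gap left when a vehicle at top speed runs up to a standing one.

One might expect a much better bound when the platoon starts close to equilibrium. For a fixed number of vehicles this follows from local stability. In long platoons, linear string instability [7] shows that small perturbations can grow, but not how far. Nonlinear waves have been constructed for the OV model [8], [9] and for the Aw–Rascle–Zhang (ARZ) model [10], [11], and controllability of linearized platoons is studied in [12]. We know of no earlier proof that arbitrarily small perturbations reach the boundary layer.

**Focus and Contribution.** We construct examples that limit any extension of the estimates of [1] to long platoons with small gains. Let $m$ be the smallest gap that remains attainable as the size of the initial perturbation tends to zero, with no restriction on the length of the platoon. For the velocity function of [1] we prove the following.

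1. For any smooth positive gap profile, if $\beta$ and then $\alpha$ are small enough, arbitrarily small perturbations produce the profile up to $O(\alpha)$ on a block of order $1/\alpha$ vehicles (Theorem III.1).
2. For every leader speed in $(0,V_\infty)$, we have $m\sim\beta/V_\infty$ as $\alpha\to0$ and then $\beta\to0$ (Theorem III.2). In this limit the bound of [6] is sharp, including its constant, even for arbitrarily small perturbations.
3. For fixed $\alpha\le1/3$ and equilibrium gaps near the inflection point, $m$ has exact order $\beta$ as $\beta\to0$ (Theorem III.3).

Several ideas come from elsewhere. The relation between car-following models and the ARZ model is from [13]. Exchanging the roles of time and space is a standard device in hyperbolic control [14]. Our comparison and gradient estimates are in the spirit of those for relaxation systems in [15], [16]. We pass from approximate to exact unstable solutions by Grenier's method [17], and Section VI uses Popov's multiplier [18].

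Section II introduces the model. Section III states the results and reduces them to the construction of solutions that start from equilibrium at $t=-\infty$. Sections IV and V construct such solutions for small $\alpha$, and Section VI does so for fixed $\alpha$.

## II. Mathematical Model

Vehicle $n\in\{0,\dots,N\}$ has position $x_n$ and speed $y_n$. The gaps are $\xi_n=x_{n-1}-x_n$. For $n\ge1$ and $\alpha,\beta>0$, the dynamics are
$$\dot\xi_n=y_{n-1}-y_n,\qquad \dot y_n=\alpha\{V(\xi_n)-y_n\}+\beta\,\frac{y_{n-1}-y_n}{\xi_n^2},\tag{1}$$
with $V(x)=\tanh(x-2)+\tanh 2$. Thus $V(0)=0$, $0<V'\le1$ and $V_\infty=1+\tanh2<2$.

Unless stated otherwise, the leader has constant speed $y_0=\bar v\in(0,V_\infty)$. The equilibrium is $\xi_n=X_\infty:=V^{-1}(\bar v)$, $y_n=\bar v$. Its Jacobian is block triangular, and each diagonal block has characteristic polynomial $\lambda^2+(\alpha+\beta/X_\infty^2)\lambda+\alpha V'(X_\infty)$. The Jacobian is therefore Hurwitz for every $N$.

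An **$\varepsilon$-perturbation** is a solution of (1), for some $N$, with
$$|\xi_n(0)-X_\infty|<\varepsilon,\qquad |y_n(0)-\bar v|<\varepsilon,\qquad 1\le n\le N.$$
Let $m_\varepsilon$ be the infimum of $\xi_n(t)$ over all $\varepsilon$-perturbations, all $n$ and all $t\ge0$. Define
$$m=m(\alpha,\beta,\bar v):=\lim_{\varepsilon\searrow0}m_\varepsilon=\sup_{\varepsilon>0}m_\varepsilon.\tag{2}$$
The gains are fixed in this limit. If $N$ were also fixed, the limit would be $X_\infty$.

We use the variable $w_n=y_n+\beta/\xi_n$ and the function $W(x)=V(x)+\beta/x$. By (1),
$$\dot w_n=\alpha\{V(\xi_n)-y_n\}=\alpha\{W(\xi_n)-w_n\}.\tag{3}$$
The pair $U_n=(y_n,w_n)$ determines $\xi_n=\beta/(w_n-y_n)$. We give $\mathbb R^2$ the maximum norm, and $\|\cdot\|$ denotes the supremum norm of a function.

## III. Dynamics of a Long Platoon

### A. Controllability and Near Collision

**Theorem III.1.** *Let $\bar v\in(0,V_\infty)$, and let $f:[0,L]\to(0,\infty)$ be smooth. There is $\beta_0>0$ such that, for each $\beta\le\beta_0$, there are $\alpha_0,C>0$ with the following property. For every $\alpha\le\alpha_0$ and every $\varepsilon>0$, some $\varepsilon$-perturbation satisfies*
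$$|\xi_{k+n}(T)-f(\alpha n)|\le C\alpha,\qquad 0\le n\le L/\alpha,\tag{4}$$
*for some index $k$ and time $T$. With the other data fixed, $N$ and $T$ can be taken to be $O(\log(1/\varepsilon))$ as $\varepsilon\to0$.*

*One can also obtain (4) from exact equilibrium, for some $N,k,T$, with a leader whose speed varies within $\varepsilon$ of $\bar v$.*

**Theorem III.2.** *For every $\bar v\in(0,V_\infty)$,*
$$\lim_{\beta\searrow0}\ \limsup_{\alpha\searrow0}\ \Big|\frac{V_\infty}{\beta}\,m(\alpha,\beta,\bar v)-1\Big|=0.$$

**Theorem III.3.** *For each $\alpha\in(0,1/3]$ there are $C,c>0$ such that, whenever $|X_\infty-2|\le c$ and $\beta>0$,*
$$\frac{\beta}{V_\infty+\beta}\le m(\alpha,\beta,\bar v)\le C\beta.$$

The proofs are completed in Sections V and VI. We first collect the tools they share.

### B. Boundedness and Locality of Solutions

A lower bound of the following kind is known from [6]. We include a short proof of the version we need.

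**Lemma III.4.** *Let $\ell=\min\{2,X_\infty\}$ and $d=(1/\ell+V_\infty/\beta)^{-1}$. There is $\varepsilon_0=\varepsilon_0(\beta,\bar v)>0$ such that every $\varepsilon_0$-perturbation exists for all $t\ge0$ and satisfies*
$$\xi_n\ge d,\qquad 0\le y_n\le V_\infty.$$
*The same holds if the leader's speed varies within $\varepsilon_0$ of $\bar v$, and for solutions that are periodic in $n$.*

*Proof.* For $x\ge\ell$ we have $W(x)<\beta/d<W(d)$. Since $W$ is convex on $(0,2]$, it follows that $W\le W(d)$ on $[d,\infty)$. The inequalities
$$V(d)<y_n<V_\infty,\qquad w_n<W(d)$$
hold at equilibrium, and hence at $t=0$ if $\varepsilon_0$ is small. While they hold for all $n$, we have $\xi_n>d$, and therefore
$$\dot w_n\le\alpha\{W(d)-w_n\},\qquad c_n\{V(d)-y_n\}\le\dot y_n\le c_n\{V_\infty-y_n\}.$$
Here $c_n=\alpha+\beta/\xi_n^2$ is bounded, so none of the strict inequalities can fail in finite time. ∎

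**Remark III.5.** If $\beta\ge\max_{x>0}x^2V'(x)$, then $W$ is strictly decreasing. The proof then works for every $d<X_\infty$ and gives $m=X_\infty$. Some restriction on $\beta$ in Theorem III.1 is thus necessary.

**Lemma III.6.** *Let $U,\tilde U$ be solutions of (1) on $[t_0,t_1]$, with arbitrary continuous leader speeds. Suppose that all speeds lie in $[0,V_\infty]$, all gaps are at least $d'>0$, and $|U_n(t_0)-\tilde U_n(t_0)|\le\eta$ for $1\le n\le N$. Then, with $\Lambda=\Lambda(\alpha,\beta,d')$,*
$$|U_n(t)-\tilde U_n(t)|\le(\eta+2^{1-n})e^{\Lambda(t-t_0)}.$$

*Proof.* As functions of $r=w-y\in(0,\beta/d']$, both $V(\xi)=V(\beta/r)$ and $\beta/\xi^2=r^2/\beta$ are Lipschitz. Put $e_n=|U_n-\tilde U_n|$ and $e_0=|y_0-\tilde y_0|\le2$. Then
$$e_n(t)\le\eta+C\int_{t_0}^t(e_n+e_{n-1})\,dt'.$$
Induction on $n$ and Gronwall's inequality give the claim with $\Lambda=3C$. ∎

An **ancient solution** is a solution of (1) for $n\in\mathbb Z$ and $t\le0$, with speeds in $[0,V_\infty]$ and gaps bounded away from zero, such that for some $C,c>0$
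$$\sup_n\big(|\xi_n(t)-X_\infty|+|y_n(t)-\bar v|\big)\le Ce^{ct}.\tag{5}$$

**Proposition III.7.** *Let $(\xi^*,y^*)$ be an ancient solution, and let $B\subset\mathbb Z$ be finite. For every small $\varepsilon$, some $\varepsilon$-perturbation satisfies*
$$|\xi_{k+n}(T)-\xi^*_n(0)|+|y_{k+n}(T)-y^*_n(0)|\le\varepsilon,\qquad n\in B,\tag{6}$$
*with $k,N,T=O(\log(1/\varepsilon))$. In particular, $m\le\xi_n^*(0)$ for all $n$.*

*One can also obtain (6) from exact equilibrium, for some $k,N,T$, with a leader whose speed stays within $\varepsilon$ of $\bar v$.*

*Proof.* Take $T=c^{-1}\log(2C/\varepsilon)$, $N=k+\max B$ and $U_n(0)=U^*_{n-k}(-T)$. By (5), this defines an $\varepsilon$-perturbation. Lemmas III.4 and III.6 give
$$|U_{k+n}(T)-U_n^*(0)|\le2^{1-k-n}e^{\Lambda T}.$$
Hence (6) holds for some $k=O(\log(1/\varepsilon))$.

For the last assertion, start the platoon at equilibrium at a time $-T'<-T$, and give the leader the speed $y^*_{-k}(\min\{t,-T\})$. Since the Jacobian is Hurwitz, there is a quadratic norm in which the distance between two solutions with the same leader does not increase, as long as both solutions and the leader are near equilibrium.

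For large $T'$, this applies to our solution and $(U^*_{n-k})_{1\le n\le N}$ up to a time independent of $T'$. Their initial distance is $O(e^{-cT'})$. By continuous dependence, their distance at time $-T$ tends to zero as $T'\to\infty$. Now apply Lemma III.6 on $[-T,0]$, taking first $k$ and then $T'$ large, and shift the time. ∎

The worst case also occurs under random perturbations.

**Corollary III.8.** *Let $\varepsilon\le\varepsilon_0$, and let the pairs $(\xi_n(0)-X_\infty,\,y_n(0)-\bar v)$, $n\ge1$, be independent and uniform on $(-\varepsilon,\varepsilon)^2$. Then almost surely $\inf_{n\ge1,\,t\ge0}\xi_n(t)=m_\varepsilon\le m$.*

*Proof.* The infimum is at least $m_\varepsilon$ by definition. Fix $\eta>0$ and an $\varepsilon$-perturbation that has a gap below $m_\varepsilon+\eta$ at a time $T$. Insert $k$ vehicles at equilibrium directly behind its leader. They remain at equilibrium.

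Take $k$ large. By Lemma III.6, any $k+N$ consecutive vehicles whose initial data are close enough to this pattern have a gap below $m_\varepsilon+2\eta$ at time $T$, regardless of the vehicles ahead. This event has a fixed positive probability, and disjoint blocks are independent. So it occurs almost surely in some block. ∎

## IV. Dynamics of the Continuum Model

Put $s=\alpha t$ and place vehicle $n$ at $\sigma=-\alpha n$, so that $\sigma$ increases toward the front. As $\alpha\to0$, equations (1) and (3) formally become the ARZ system with relaxation,
$$h_s=v_\sigma,\qquad w_s=V(h)-v,\qquad w=v+\beta/h.\tag{7}$$
Call a function $\phi$ **admissible** if it is smooth, positive and periodic, has mean $X_\infty$, and equals its minimum on some interval. Denote its period by $P$ and its range by $[h_1,h_2]$.

**Proposition IV.1.** *For each admissible $\phi$ there is $\beta_0>0$ such that, for $\beta\le\beta_0$, we have $0<W'\le1$ on $[h_1,h_2]$, and (7) has a smooth solution on $\{s\le0\}$ that is $P$-periodic in $\sigma$ and satisfies*
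$$h(\cdot,0)=\phi,\qquad h_1\le h\le h_2,\qquad V(h_1)\le v\le V(h_2),$$
$$w(\sigma,s)=\int_{-\infty}^se^{r-s}\,W(h(\sigma,r))\,dr.\tag{8}$$
*Moreover, for some $\gamma\in(0,1)$, the functions $h-X_\infty$, $v-\bar v$ and each of their derivatives are $O(e^{\gamma s})$.*

Eliminating $v$ and $w$ from (7) gives
$$V(h)_\sigma=h_s+h_{ss}-(\beta h_\sigma/h^2)_s.$$
For $\beta=0$ this is a parabolic equation with $\sigma$ as time. We therefore evolve in $\sigma$ and treat the target $\phi$ as boundary data. The proof of the proposition follows four lemmas.

### A. Comparison and Gradient Bounds

In this section only, modify $V'$ and $x^{-2}$ outside $[h_1/2,2h_2]$, independently of $\beta$. We make both smooth and positive on $\mathbb R$ and constant near $\pm\infty$, keeping $V'\le1$. Let $\psi$ be $\beta$ times the modified $x^{-2}$. Define $a=V'/\psi$ and $a_0=\inf a$, and let $\Psi$ be a primitive of $a-1$. Set
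$$K=2\|\phi'\|+1,\qquad M=K+h_2-h_1+1.$$
Since $\psi$ is proportional to $\beta$ and $a$ to $1/\beta$, we can choose $\beta_0$ so that for $\beta\le\beta_0$,
$$(\|\psi\|+\|\psi'\|)\|\phi'\|\le\tfrac12,\qquad a_0(a_0-1)\ge M\|a'\|,\qquad a_0\ge3+2M\|\psi'/\psi\|.\tag{9}$$
In particular, $W'=V'-\psi\in(0,1]$ on $[h_1,h_2]$.

For a function $u(\sigma,s)$ define $p[u]=u_s-\psi(u)u_\sigma$, $z[u]=\Psi(u)-p[u]$, and
$$\mathcal Lu:=V(u)_\sigma-u_s-p[u]_s=z[u]_s-a(u)\,p[u].\tag{10}$$
We need to solve $\mathcal Lh=0$. We also use the operator
$$(\mathcal A_ug)(\sigma,s)=\int_{-\infty}^s a(u(\sigma,r))\,e^{-\int_r^sa(u(\sigma,r'))\,dr'}\,g(\sigma,r)\,dr.$$
It averages $g$ against a probability density. For bounded $g$, it gives the unique bounded solution of $F_s=a(u)(g-F)$.

**Lemma IV.2.** *Let $u,\bar u$ be smooth on $[0,\sigma_1]\times(-\infty,s_0]$, with $\mathcal Lu\le0\le\mathcal L\bar u$. Suppose that*

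- *either $\|p[u]\|\le M$ or $\|p[\bar u]\|\le M$;*
- *$u\le\bar u$ on $\{\sigma=0\}$ and on $\{s=s_0\}$;*
- *$u\le\bar u$ and $z[u]\le z[\bar u]$ on $\{s\le-S\}$, for some $S$.*

*Then $u\le\bar u$.*

*Proof.* We work on the compact rectangle where $-S\le s\le s_0$. Put $e=u-\bar u$, $\zeta=z[u]-z[\bar u]$ and $\mu(\sigma)=\max_se^+(\sigma,s)$. If $\|p[\bar u]\|\le M$, then (10) gives
$$\zeta_s\le a(u)\{\Psi(u)-\Psi(\bar u)-\zeta\}+\{a(u)-a(\bar u)\}\,p[\bar u]=c_1e-a(u)\zeta.$$
The coefficient $c_1$ is bounded, and it is nonnegative by (9). If instead $\|p[u]\|\le M$, use the factors $a(\bar u)$ and $p[u]$ outside the braces. In both cases $\zeta(\sigma,s)\le C\mu(\sigma)$.

The definition of $z$ gives $\psi(u)e_\sigma-e_s=\zeta+c_2e$, with $c_2$ bounded. Followed toward decreasing $\sigma$, the curves $ds/d\sigma=-1/\psi(u)$ end on $\{\sigma=0\}$ or $\{s=s_0\}$, where $e\le0$. Integrating along them yields $\mu(\sigma)\le C\int_0^\sigma\mu$. Hence $\mu=0$. ∎

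After a translation, we may assume that $\phi=h_1$ near $\sigma=0$.

**Lemma IV.3.** *There is a smooth solution of $\mathcal Lu=0$ on $\{\sigma\ge0,\ s\le0\}$ with $u(\sigma,0)=\phi(\sigma)$, with $u=h_1$ for $s\le-\sigma/\inf\psi$, and with*
$$h_1\le u\le h_2,\qquad |u_s|\le M,\qquad |p[u]|\le M.$$

*Proof.* By (10), the problem is the scalar transport equation
$$\psi(u)u_\sigma-u_s=\mathcal A_u\Psi(u)-\Psi(u),\qquad u(0,s)=h_1,\qquad u(\sigma,0)=\phi(\sigma),$$
with inflow at $s=0$. The data are compatible to all orders. The right side is of Volterra type in $s$, is locally Lipschitz in the supremum norm, and loses no derivatives. The usual iteration along characteristics therefore gives a smooth local solution, equal to $h_1$ on the stated set. It continues as long as $u$ and $u_s$ stay bounded, so it suffices to prove the estimates.

Comparison with constants gives $h_1\le u\le h_2$. Next consider $u_\pm=\phi(\sigma)\pm K|s|$. We have $|p[u_\pm]|\le M$, and
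$$\pm\mathcal Lu_\pm=K\{1-\psi'(u_\pm)\phi'\}\pm V'(u_\pm)\phi'\ge K/2-\|\phi'\|>0.$$
Also $z[u_\pm]\to\pm\infty$ as $s\to-\infty$. Lemma IV.2 gives $u_-\le u\le u_+$, and hence $|u_s(\sigma,0)|\le K$.

To carry this bound into the interior, put
$$E=u+u_s,\qquad F=u+p[u].$$
Then $E-F=\psi(u)u_\sigma$, and $\mathcal Lu=0$ gives
$$F_s=a(u)(E-F),\qquad \psi(u)E_\sigma-E_s=\Big\{a(u)-1+\frac{\psi'(u)}{\psi(u)}u_s\Big\}(F-E).\tag{11}$$
The first equation says that $F=\mathcal A_uE$ is an average of $E(\sigma,\cdot)$. The factor in braces is positive while $|u_s|\le2M$, by (9).

On both boundary lines, $E$ lies in $J=[h_1-K,h_2+K]$. Let $\mu(\sigma)=\sup_s\operatorname{dist}(E(\sigma,s),J)$. Integrating the second equation along characteristics gives $\mu(\sigma)\le C\int_0^\sigma\mu$. Thus $E,F\in J$ while $|u_s|\le2M$. This in turn gives $|u_s|,|p[u]|\le M$, so by continuity these bounds hold throughout. ∎

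By Lemma IV.2, $u(\sigma+P,s)\ge u(\sigma,s)$. The translates $u(\sigma+jP,s)$ are uniformly Lipschitz, and they increase as $j\to\infty$ to a $P$-periodic Lipschitz function $h\ge u$. It satisfies $h(\cdot,0)=\phi$ and $h_1\le h\le h_2$.

Put $z=\mathcal A_h\Psi(h)$, which is Lipschitz, and $p=\Psi(h)-z$. With $D=\partial_s-\psi(h)\partial_\sigma$, passing to the limit gives, almost everywhere,
$$Dh=p,\qquad z_s=a(h)\,p,\qquad p_s=V(h)_\sigma-h_s,\qquad |\psi(h)h_\sigma|\le2M.\tag{12}$$
The first equation also holds along every characteristic $d\sigma/ds=-\psi(h)$, since these are limits of the characteristics of the translates.

### B. Convergence to the Equilibrium

From here on $\beta$ is fixed, and constants may depend on it.

**Lemma IV.4.** *For some $\gamma\in(0,1)$, both $h-X_\infty$ and $z-\Psi(X_\infty)$ are $O(e^{\gamma s})$.*

*Proof.* Let $I(s)=\int_0^Pp\,d\sigma$. By (12), $\frac{d}{ds}\int_0^Ph\,d\sigma=I$ and $I'=-I$. Since $I$ is bounded on $(-\infty,0]$, it vanishes. So $h(\cdot,s)$ has mean $X_\infty$ for every $s$.

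Let $\mu(s)=\max_\sigma h(\sigma,s)$, and fix $s_0\le0$. Comparing $u$ with the constant $\mu(s_0)$ shows that $h\le\mu(s_0)$ on $\{s\le s_0\}$. On that set, the functions
$$b=\Psi(\mu(s_0))-\Psi(h),\qquad g=\Psi(\mu(s_0))-z=\mathcal A_hb$$
are nonnegative and satisfy
$$Db=(a(h)-1)(b-g).\tag{13}$$
Let $\pi(\sigma,r)$ be the point where the characteristic through $(\sigma,r)$ meets $\{s=s_0\}$. By (13),
$$b(\sigma,r)\ge e^{-\|a\|(s_0-r)}\,b(\pi(\sigma,r),s_0).$$

Put $\tau=P/\inf\psi$, and take $s\in[s_0-1,s_0]$. On $[s-\tau,s]$, the map $r\mapsto\pi(\sigma,r)$ is Lipschitz with a constant independent of $\sigma,s,s_0$. Its image has length at least $P$, because every characteristic travels at least $P$ in time $\tau$. A change of variables gives
$$g(\sigma,s)\ge c\int_{s-\tau}^sb(\sigma,r)\,dr\ge c'\int_0^Pb(\sigma',s_0)\,d\sigma'.$$
Integrating (13) from $s_0$ down to $s_0-1$ gives the same lower bound for $b(\cdot,s_0-1)$, with a smaller constant. Since $\Psi$ is bi-Lipschitz and $h(\cdot,s_0)$ has mean $X_\infty$, we obtain
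$$\mu(s_0)-\mu(s_0-1)\ge\kappa\{\mu(s_0)-X_\infty\},$$
with $\kappa>0$ independent of $s_0$.

Thus $\mu(s)-X_\infty$ decays exponentially as $s\to-\infty$. The same is true of $\int_0^P|h-X_\infty|\,d\sigma=2\int_0^P(h-X_\infty)^+d\sigma$. Since $h$ is Lipschitz, $\|h(\cdot,s)-X_\infty\|$ decays exponentially as well. The claim for $z=\mathcal A_h\Psi(h)$ follows. ∎

**Lemma IV.5.** *The functions $h$ and $z$ are smooth, and each of their derivatives is $O(e^{\gamma s})$.*

*Proof.* Write $z_s=G(h,z):=a(h)\{\Psi(h)-z\}$, and let
$$Q(h,z)=\int_{X_\infty}^h\frac{G_h(x,z)}{\psi(x)}\,dx.$$
Differentiate $z_s=G$ in $\sigma$ and use $h_\sigma=(h_s-p)/\psi(h)$. In the sense of distributions,
$$(\partial_s+a(h))\{z_\sigma-Q(h,z)\}=R(h,z),\qquad R=-\frac{G_h\,p}{\psi}-aQ-Q_zG.$$
Since $z_\sigma$ is bounded, it follows that
$$z_\sigma=Q(h,z)+\mathcal A_h\big(R(h,z)/a(h)\big).\tag{14}$$
The functions $G,Q,R$ are smooth and vanish at $(X_\infty,\Psi(X_\infty))$.

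Let $\mathcal E_k$ be the class of $C^k$ functions whose derivatives of orders $0,\dots,k$ are $O(e^{\gamma s})$. Assume that $h-X_\infty$ and $z-\Psi(X_\infty)$ lie in $\mathcal E_k$. This holds for $k=0$ by Lemma IV.4. The operator $\mathcal A_h$ then preserves $\mathcal E_k$, since differentiating its exponential kernel produces only factors of polynomial growth in $s-r$. Hence (14) and $z_s=G$ give $z-\Psi(X_\infty)\in\mathcal E_{k+1}$.

The characteristic system $\sigma'=-\psi(h)$, $h'=\Psi(h)-z(\sigma,s)$ now has a $C^{k+1}$ right side and smooth data at $s=0$. Its projection to the $\sigma$ variable is bi-Lipschitz at each $s$, because $h$ is Lipschitz. The inverse function theorem gives $h\in C^{k+1}$.

Along characteristics, $q=\partial_\sigma^{k+1}h$ satisfies
$$Dq=\{a(h)-1+c_k\psi'(h)h_\sigma\}\,q+O(e^{\gamma s}),$$
where $c_0=1$ and $c_k=k+2$ for $k\ge1$. The factor in braces is bounded. For $k=0$ it is at least $2$, by (9) and (12). For $k\ge1$ it is at least $1$ when $s$ is sufficiently negative, since $h_\sigma\to0$. Integrating downward from $s=0$ and using $\gamma<1$ gives $q=O(e^{\gamma s})$. The other derivatives of order $k+1$ are estimated from $h_s=\psi(h)h_\sigma+p$. This closes the induction. ∎

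*Proof of Proposition IV.1.* Since $h\in[h_1,h_2]$, the modification of the coefficients plays no role. Define $w$ by (8), and put $v=w-\beta/h$. Then $w_s=W(h)-w=V(h)-v$.

By (12), $p_s+p=W(h)_\sigma$. The function $w_\sigma$ solves the same equation, and both are bounded, so $w_\sigma=p$. Hence $v_\sigma=p+\psi(h)h_\sigma=h_s$.

Finally, $W(h_1)\le w\le W(h_2)$ gives the bounds on $v$, and Lemmas IV.4 and IV.5 give the decay. ∎

## V. Controlling the Gaps of the Platoon

### A. From the Continuum to the Vehicles

Convergence to (7) on bounded time intervals would give only perturbations whose size depends on $\alpha$. To let $\varepsilon\to0$ with $\alpha$ fixed, we need an exact ancient solution.

**Proposition V.1.** *Let $(h,v)$ be as in Proposition IV.1. There are $\alpha_0,C>0$ such that, for $\alpha\le\alpha_0$, system (1) has an ancient solution with*
$$|\xi_n(t)-h(-\alpha n,\alpha t)|+|y_n(t)-v(-\alpha n,\alpha t)|\le C\alpha\,e^{3\gamma\alpha t/4}.$$

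Let $\nabla_\alpha v(\sigma)=\{v(\sigma+\alpha)-v(\sigma)\}/\alpha$. For $U=(v,w)$ and $h=\beta/(w-v)$, define
$$\mathcal F_\alpha(U)=\big(V(h)-v+\beta h^{-2}\nabla_\alpha v,\ \ V(h)-v\big).$$
On the lattice $\sigma\in\alpha\mathbb Z$, the equation $U_s=\mathcal F_\alpha(U)$ is exactly (1).

For functions that are $P$-periodic in $\sigma$, write $g=\mathcal O(\alpha e^{\mu s})$ if
$$\|\partial_\sigma^kg(\cdot,s)\|\le C_k\,\alpha e^{\mu s}\qquad\text{for all }k\ge0,\ s\le0,$$
with $C_k$ independent of small $\alpha$. Let $U^0=(v,w)$ be the solution from Proposition IV.1, and let $\bar U$ be the equilibrium.

**Lemma V.2.** *For each $j\ge0$ and all sufficiently small $\alpha$, there is $U^j$ with*
$$U^j-U^0=\mathcal O(\alpha e^{3\gamma s/4}),\qquad R^j:=U^j_s-\mathcal F_\alpha(U^j)=\mathcal O(\alpha e^{(1+j/2)\gamma s}).$$

*Proof.* We first solve a linear problem. Let $\lambda\in\mathbb C$, $\theta>0$, and $|g(s)|\le e^{\mu s}$ for $s\le0$. The equation $x'=\lambda x+g$ has the solution
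$$x(s)=\begin{cases}\displaystyle\int_{-\infty}^se^{\lambda(s-r)}g(r)\,dr,&\operatorname{Re}\lambda\le\mu-\theta,\\[2mm] \displaystyle-\int_s^0e^{\lambda(s-r)}g(r)\,dr,&\operatorname{Re}\lambda>\mu-\theta.\end{cases}$$
In both cases $|x(s)|\le\theta^{-1}e^{(\mu-\theta)s}$, uniformly in $\lambda$.

Let $B_\alpha=\mathcal F_\alpha'(\bar U)$. On the Fourier mode $e^{i\kappa\sigma}$, it acts as a $2\times2$ matrix of norm at most $C(1+|\kappa|)$, uniformly in $\alpha$. Make this matrix triangular by a unitary change of basis, and apply the scalar estimate twice with $\theta=\gamma/8$. This costs a factor $C(1+|\kappa|)$. Summing the Fourier series and taking real parts, we find that for every $R=\mathcal O(\alpha e^{\mu s})$ there is a solution of
$$\delta_s=B_\alpha\delta-R\qquad\text{with}\qquad\delta=\mathcal O(\alpha e^{(\mu-\gamma/4)s}).\tag{15}$$

We now argue by induction. The case $j=0$ follows from $\|(\nabla_\alpha-\partial_\sigma)g\|\le\alpha\|g_{\sigma\sigma}\|$. Given $U^j$, solve (15) with $R=R^j$, and put $U^{j+1}=U^j+\delta$. Then
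$$R^{j+1}=-\int_0^1\big\{\mathcal F_\alpha'(U^j+r\delta)-\mathcal F_\alpha'(\bar U)\big\}\delta\,dr.$$
The function $U^j+r\delta-\bar U$ and its $\sigma$-derivatives are $O(e^{3\gamma s/4})$, and $\|\nabla_\alpha g\|\le\|g_\sigma\|$. The exponent of the residual therefore increases by $3\gamma/4-\gamma/4=\gamma/2$. ∎

*Proof of Proposition V.1.* Put $\tilde U_n(s)=U^j(-\alpha n,s)$. Let $U_n$, $n\in\mathbb Z$, solve (1) in $\ell^\infty(\mathbb Z)$, in the time $s$, with $U_n(-S)=\tilde U_n(-S)$. Write $U_n-\tilde U_n=(e_n^v,e_n^w)$ and $\mu(s)=\sup_n|U_n-\tilde U_n|$.

While $\mu$ is below a small constant independent of $\alpha$, all gaps stay in a fixed compact subset of $(0,\infty)$, and
$$\partial_se_n^v=\frac{\beta}{\alpha\xi_n^2}(e_{n-1}^v-e_n^v)+f_n,\qquad \partial_se_n^w=g_n,\qquad |f_n|,|g_n|\le\Lambda\mu+\|R^j(\cdot,s)\|.$$
The constant $\Lambda$ is independent of $\alpha$ and of $j$. Indeed, for each $j$ and small enough $\alpha$, the function $U^j$ is $C^1$-close to $U^0$ in $\sigma$, so the difference quotient of its speed component is at most $\|v_\sigma\|+1$.

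Fix $j$ with $(1+j/2)\gamma\ge\Lambda+1$. The first term in the equation for $e^v$ has a nonnegative coefficient, so it generates a contraction of $\ell^\infty$. Hence
$$\mu(s)\le\int_{-S}^s\big\{\Lambda\mu(r)+C\alpha e^{(\Lambda+1)r}\big\}\,dr.$$
Gronwall's inequality gives $\mu(s)\le C\alpha e^{(\Lambda+1)s}$, uniformly in $S$. For small $\alpha$, the solution therefore exists and obeys this bound on all of $[-S,0]$.

Let $S\to\infty$. The Arzelà–Ascoli theorem and a diagonal argument give a solution on $s\le0$ with the same bound. Lemma V.2 then gives the stated estimate. By Proposition IV.1, this is an ancient solution when $\alpha$ is small. ∎

*Proof of Theorem III.1.* Extend $\sigma\mapsto f(-\sigma)$ to an admissible $\phi$. This can be done by attaching a low and a high plateau, with lengths chosen to make the mean $X_\infty$. Apply Propositions IV.1, V.1 and III.7, the last with $\varepsilon$ reduced to at most $\alpha$. ∎

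### B. Entering the Boundary Layer

We prescribe a block of widely spaced vehicles directly behind a block of tightly spaced ones.

*Proof of Theorem III.2.* Lemma III.4 gives $m\ge\beta/(V_\infty+\beta/\ell)$ for every $\alpha$. It remains to prove the matching upper bound.

Fix $\eta\in(0,1/10)$ and put $L=2/\eta$. Choose $H>X_\infty$ with $V(H)\ge V_\infty-\eta$. Then choose $\delta\in(0,X_\infty)$ and $\theta>0$ with $\delta L+H\theta\le\eta^2$. Let $\phi$ be admissible with range $[\delta,H]$, and with
$$\phi=H\ \text{ on }[\sigma_1-L,\sigma_1],\qquad \phi=\delta\ \text{ on }[\sigma_2-L,\sigma_2],\qquad \sigma_2=\sigma_1+\theta+L.$$
Then $\int_{\sigma_1}^{\sigma_2}\phi\le\eta^2$. Take $\beta\le\min\{\beta_0,\eta\delta\}$, and let $(h,v,w)$ be given by Proposition IV.1.

We first estimate the speeds at $s=0$. The function $\Delta(s)=\int_{\sigma_1-L}^{\sigma_1}(H-h)\,d\sigma$ vanishes at $s=0$. Since $h_s=v_\sigma$ and $0\le v\le2$, we have $\Delta(s)\le2|s|$. On this block at $s=0$, $V(H)-v=W(H)-w$. So (8) and $W'\le1$ give
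$$\int_{\sigma_1-L}^{\sigma_1}\{V(H)-v(\sigma,0)\}\,d\sigma\le\int_{-\infty}^0e^s\Delta(s)\,ds\le2.$$
On the same block, $h$ attains its maximum $H$ at $s=0$, so $v_\sigma=h_s\ge0$ there. Thus $v(\sigma_1,0)$ is at least the average speed of the block, and
$$w(\sigma_1,0)\ge v(\sigma_1,0)\ge V(H)-\eta\ge V_\infty-2\eta.$$
The same argument with $h-\delta$ on $[\sigma_2-L,\sigma_2]$ gives $v(\sigma_2,0)\le V(\delta)+\eta\le2\eta$. Hence $w(\sigma_2,0)\le3\eta$.

Now apply Propositions V.1 and III.7 to the vehicles between $\sigma_1$ and $\sigma_2$. For all small $\alpha$ and then all small $\varepsilon$, we obtain an $\varepsilon$-perturbation, a time $T$ and vehicles $i<j$ with
$$w_i(T)\le4\eta,\qquad w_j(T)\ge V_\infty-3\eta,\qquad x_i(T)-x_j(T)\le2\eta^2/\alpha.$$
By (3) and Lemma III.4, $|\dot w_n|\le2\alpha$. Throughout $[T,T+\eta/\alpha]$ we therefore have
$$y_i\le w_i\le6\eta,\qquad w_j\ge V_\infty-5\eta.$$
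Vehicle $j$ stays behind vehicle $i$, so its mean speed over this interval is at most $6\eta+2\eta$. At some time in the interval, then,
$$\beta/\xi_j=w_j-y_j\ge V_\infty-13\eta.$$
Hence $m\le\beta/(V_\infty-13\eta)$ for all small $\beta$ and then all small $\alpha$. Since $\eta$ is arbitrary, the theorem follows. ∎

## VI. Dynamics of Four Vehicles on a Ring

For fixed $\alpha$, we obtain ancient solutions from solutions of period $4$ in $n$ with $\sum_{n=0}^3\xi_n=4X_\infty$.

We use the unstable manifold theorem [19] in the following form. Near a hyperbolic equilibrium, the points whose backward orbits stay in a small neighborhood form a manifold. Its dimension is the number of unstable eigenvalues, and the backward orbits on it converge exponentially. The size of the manifold is uniform under small smooth changes of the vector field.

First take $\beta=0$ and $X_\infty=2$, with $V$ given by its formula on all of $\mathbb R$. Then $u_n=\xi_n-2$ satisfies
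$$\ddot u_n+\alpha\dot u_n=\alpha(\tanh u_{n-1}-\tanh u_n).\tag{16}$$

**Lemma VI.1.** *For $0<\alpha<1$, the equilibrium of this ring is hyperbolic. Its unstable manifold has dimension two, and $u_{n+2}=-u_n$ on it.*

*Proof.* The eigenvalues are $-\alpha$, for the mean speed, and the roots of
$$\lambda^2+\alpha\lambda+\alpha(1-\varpi)=0,\qquad\varpi\in\{-1,i,-i\}.$$
For $\varpi=-1$ both roots are stable. For $\varpi=\pm i$, a purely imaginary root forces $\alpha=1$. As $\alpha\to0$, the roots are asymptotic to $\pm\sqrt{\alpha(\varpi-1)}$. So each of these two equations has exactly one unstable root for all $\alpha<1$.

The modes $\varpi=\pm i$ span the subspace where $u_{n+2}=-u_n$ and $y_{n+2}-\bar v=-(y_n-\bar v)$. This subspace is invariant under the nonlinear flow because $\tanh$ is odd. It contains a two-dimensional unstable manifold, which must be the whole unstable manifold. ∎

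**Lemma VI.2.** *Let $0<\alpha\le1/3$. On every nonconstant orbit in this unstable manifold, some gap becomes negative.*

*Proof.* Suppose that all gaps remain nonnegative. By Lemma VI.1, $|u_n|\le2$ for all $t\in\mathbb R$. Put $q=u_0+iu_1$. Equation (16) becomes
$$\tanh u_0+i\tanh u_1=\mathcal Kq,\qquad \mathcal Kq:=-\frac{1+i}{2\alpha}(\ddot q+\alpha\dot q).$$
The functions $q,\dot q,\ddot q$ are bounded and decay exponentially at $-\infty$. Consider the quadratic expression
$$\mathcal Q(g)=\operatorname{Re}\Big[(\mathcal Kg-0.48\,g)\,\overline{(\mathcal Kg-g)}+\mathcal Kg\;\overline{\dot g}\Big].$$
Since $0.48\le(\tanh u)/u\le1$ for $|u|\le2$, we have
$$\mathcal Q(q)\le\frac{d}{dt}\big(\log\cosh u_0+\log\cosh u_1\big).\tag{17}$$

The symbol of $\mathcal K$ is $k(\omega)=\{(\omega^2+\alpha\omega)+i(\omega^2-\alpha\omega)\}/(2\alpha)$. With $\omega=\sqrt\alpha\,\rho$, the symbol of $\int\mathcal Q$ is
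$$|k|^2-1.48\operatorname{Re}k+0.48+\omega\operatorname{Im}k=0.48-\rho(\rho+\sqrt\alpha)\big(0.74-\tfrac12\rho^2\big).$$
For $\rho^2\ge1.48$, this is at least $0.48$. For $\rho^2\le1.48$, we have
$$\rho^2\big(0.74-\tfrac12\rho^2\big)\le0.274,\qquad |\rho|\big(0.74-\tfrac12\rho^2\big)\le0.347,$$
so the symbol is at least $0.48-0.274-0.347/\sqrt3>0.005$. By Plancherel's theorem, $\int\mathcal Q(g)\ge0.005\int|g|^2$ for all $g\in H^2(\mathbb R)$.

Apply this to $g(t)=\chi(t-T)q(t)$, where $\chi$ is smooth, equals $1$ on $(-\infty,0]$ and vanishes on $[1,\infty)$. Using (17), we get
$$0.005\int_{-\infty}^T|q|^2\,dt\le C\max_{[T,T+1]}\big(|q|+|\dot q|+|\ddot q|\big)^2.$$
The right side is bounded, so $q\in L^2(\mathbb R)$. Since $\dot q$ and $\ddot q$ are bounded, $q$ and $\dot q$ tend to zero as $t\to\infty$. By the equation, so does $\ddot q$. Letting $T\to\infty$ gives $q\equiv0$. The orbit is then the equilibrium, a contradiction. ∎

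*Proof of Theorem III.3.* The lower bound follows from Lemma III.4 if $c\le1$. Suppose that no pair $C,c$ gives the upper bound. Then there are parameters with $X_{\infty,j}\to2$ and $m_j/\beta_j\to\infty$. Since $m_j\le X_{\infty,j}$, we have $\beta_j\to0$.

Near equilibrium, the vector field of the ring depends smoothly on $(\beta,X_\infty)$. Fix a small $r>0$. By Lemma VI.1 and the unstable manifold theorem, for large $j$ the ring has a solution that converges exponentially to equilibrium as $t\to-\infty$ and first reaches distance $r$ from it at $t=0$.

By Lemma III.4, this solution exists for all time, and each of its time translates is an ancient solution. Proposition III.7 then shows that its gaps are always at least $m_j$. Therefore, uniformly in $t$,
$$0<w_n-y_n\le\beta_j/m_j\to0.$$

By (1) and (3), the functions $\xi_n$ and $w_n$ are bounded and Lipschitz, uniformly in $j$. A subsequence converges locally uniformly to a solution of
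$$\dot\xi_n=w_{n-1}-w_n,\qquad \dot w_n=\alpha\{V(\xi_n)-w_n\},$$
which is the ring with $\beta=0$. The limit stays within $r$ of equilibrium for $t\le0$ and is at distance $r$ at $t=0$. It is thus a nonconstant orbit in the unstable manifold. Its gaps are nonnegative for all time, which contradicts Lemma VI.2. ∎

## VII. Conclusions and Future Works

The boundary layer studied in [1] can be reached without any large disturbance. In the limit $\alpha\to0$ followed by $\beta\to0$, arbitrarily small perturbations of a long platoon bring a gap down to $(1+o(1))\beta/V_\infty$. In this regime, no guarantee that is independent of the platoon's length can improve the leading term by assuming small initial data. For fixed $\alpha\le1/3$ and $X_\infty$ near $2$, the order $\beta$ cannot be improved. By Corollary III.8, small independent uniform perturbations of an infinite platoon produce such gaps almost surely.

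Some questions remain. We have not estimated the threshold $\alpha_0$ in Theorem III.1, and we do not know whether Theorem III.2 holds as a joint limit in $(\alpha,\beta)$. The constants in Theorem III.3 come from compactness and are not explicit. It would also be useful to determine, for each leader speed, the full range of $\alpha$ for which $m\to0$ as $\beta\to0$.
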